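\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{noitemsep,topsep=2pt,label=(\roman*)}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfmu}{\boldsymbol{\mu}}
\newcommand{\calV}{\mathcal{V}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}

\title{Which losses give convex groups in optimal probability measure decomposition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider splitting a probability measure into groups of prescribed weights so as to minimize a pairwise loss within groups. Han, Ryan and Tong showed that optimal groups are convex in pairs under a variance loss, but need not be under the Elo loss. We ask which losses guarantee convexity for every population. On $\R^d$, a continuous loss that does so for two groups is either a quadratic form in $x-y$ or depends on a single linear score. On any open convex domain and for any number of groups, a smooth loss that does so and is sensitive to two features is a variance loss in projective coordinates. For a squared metric on a single score, the exact criterion is a three-point inequality whose constant is set by the ratio of the weights. In particular, optimal Elo leagues are guaranteed to be skill intervals up to a rating spread of about $531$ points for equal league sizes and $289$ points for arbitrary sizes. Both thresholds are sharp.
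\end{abstract}

\section{Introduction}

Platforms that sort their users into leagues, cohorts or market segments have to explain the outcome. This is easiest when the groups are convex, so that anyone whose features lie between those of two members joins their group. This paper studies which objectives produce convex groups without being constrained to do so.

We work in the framework of \citet{HRT}. Features lie in a convex set $\Omega\subseteq\R^d$ with nonempty interior. A \emph{kernel} is a continuous function $\ell:\Omega\times\Omega\to\R$. A \emph{weight vector} $\bfp=(p_1,\dots,p_K)$ has $K\ge2$ positive entries that sum to one.

\begin{problem}[Decomposition with specified weights]\label{prob:fixed}
Given a probability measure $\pi$ with compact support in $\Omega$, find probability measures $\bfmu=(\mu_1,\dots,\mu_K)$ with $\sum_kp_k\mu_k=\pi$ that minimize
\[
F(\bfmu)\doteq\sum_{k=1}^Kp_kL(\mu_k),\qquad L(\mu)\doteq\iint\ell(x,y)\,d\mu(x)\,d\mu(y).
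\]
\end{problem}

A minimizer exists by weak compactness. Replacing $\ell(x,y)$ by $\frac12\big(\ell(x,y)+\ell(y,x)-\ell(x,x)-\ell(y,y)\big)$ changes $F$ by a constant. We therefore assume throughout that \emph{$\ell$ is symmetric and vanishes on the diagonal}. We assume nothing about its sign or definiteness.

\begin{definition}[Convexifying kernel]\label{def:convex}
A \emph{population} is an absolutely continuous probability measure with compact support in $\Omega$. A decomposition of a population is \emph{convex in pairs} if
\[
\mu_j(\interior\conv\supp\mu_i)=0\qquad\text{for all }i\ne j.
\]
A kernel is \emph{$\bfp$-convexifying} on $\Omega$ if every optimal decomposition of every population, with weights $\bfp$, is convex in pairs.
\end{definition}

The term ``convex in pairs'' is due to \citet{HRT}, who apply it to the $(\delta,c)$-interior supports of densities. The version above does not depend on a choice of densities, and it implies theirs for all $\delta,c>0$. Their two applications behave differently.

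\begin{example}[Variance loss]
Let $\ell(x,y)=(x-y)^\top W(x-y)$. Lemma 1 of \citet{HRT} gives convexity in pairs when $W$ is diagonal with positive entries.
\end{example}

\begin{example}[Elo loss]\label{ex:elo}
A player of skill $x>0$ beats a player of skill $y$ with probability $x/(x+y)$, and $\ell(x,y)=\big(\frac{x}{x+y}-\frac12\big)^2$ measures how lopsided the match is. Example 3 of \citet{HRT} shows that it can be optimal to put the weakest and the strongest players in one league.
\end{example}

It is natural to ask which of these two examples is the exception. More precisely, \emph{which kernels are convexifying?}

\subsection{Literature review}

Earlier work gives sufficient conditions. For squared distances, optimal groups on a line are intervals \citep{Fisher}, and optimal groups of prescribed sizes in $\R^d$ are cells of a power diagram \citep{AHA,BG}. \citet{BHR} obtain disjoint convex hulls for convex functions of the group sums, and \citet{MS} give conditions for convex cells in information design. \citet{BH} and \citet{BHw} prove weaker, nested forms of separation for several pairwise objectives. In the opposite direction, \citet{Marin} show that kernel $K$-means with a small bandwidth tends to isolate a mode of the density. We know of no earlier classification of the pairwise losses that force convexity.

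On the line, the closest result is due to \citet{PRW}: for groups of equal size, consecutive groups are optimal if the loss has the Monge property. \citet{CDW} treat unequal sizes under an extra monotonicity assumption, for an objective that is not normalized by group size. \citet{NN} treat center-based losses. Our criterion is necessary as well as sufficient, and it identifies how the answer depends on the weights.

Our rigidity theorems resemble two classical facts: norms with flat bisectors are Euclidean \citep{Woods}, and continuous injective maps that locally preserve lines are projective \citep{Shiffman}. We use neither theorem, but our smooth argument ends with the standard integrability computation behind the second. We also borrow the differencing argument for sums of ridge functions; see \citet{Pinkus}.

\subsection{Our contributions}

First, we show that a continuous kernel on $\R^d$ that is convexifying for two groups is a variance loss or depends on one linear score. Second, for any number of groups and any open convex domain, we classify the smooth convexifying kernels that are sensitive to at least two features. Third, we find the exact weight-dependent criterion for squared metrics on a line, and deduce sharp thresholds for Elo leagues.

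Section~\ref{s:structure} states the results. Section~\ref{s:prelim} develops the perturbation method behind them. Section~\ref{s:elo} treats league design, and Section~\ref{s:conclusion} concludes. The proofs are collected in the appendix.

\section{Structural results and interpretation}\label{s:structure}

We begin with the positive direction, which adapts the usual power diagram argument. A \emph{projective variance kernel} on $\Omega$ is a kernel
\begin{equation}\label{eq:projective}
\ell(x,y)=(T(x)-T(y))^\top W(T(x)-T(y)),\qquad T(x)=\frac{x-x_0}{w(x)},
\end{equation}
where $W$ is symmetric, $w$ is affine and positive on $\Omega$, and $w(x_0)=1$. The choice $w\equiv1$ gives the variance loss. It is the only choice when $\Omega=\R^d$.

\begin{proposition}\label{prop:sufficient}
If $W$ has a positive eigenvalue, then \eqref{eq:projective} is $\bfp$-convexifying for every $\bfp$.
\end{proposition}

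Thus a designer may reward similarity in some features and diversity in others without losing convexity. Our main result is the converse. It needs no smoothness.

\begin{theorem}\label{thm:global}
Let $\bfp=(p_1,p_2)$. A kernel $\ell$ is $\bfp$-convexifying on $\R^d$ if and only if one of the following holds:
\begin{enumerate}
\item $\ell(x,y)=(x-y)^\top W(x-y)$ for a symmetric matrix $W$ with a positive eigenvalue;
\item $\ell(x,y)=\ell_1(v\cdot x,v\cdot y)$ for a unit vector $v$ and a kernel $\ell_1$ that is $\bfp$-convexifying on $\R$.
\end{enumerate}
\end{theorem}

For instance, if $d\ge2$, the only such kernels of the form $g(\|x-y\|)$ are the positive multiples of $\|x-y\|^2$.

One might expect this rigidity to disappear when the features have a small range, or when there are more groups. It does not. Write $M(x,y)\doteq(\partial_{x_i}\partial_{y_j}\ell(x,y))_{i,j}$ for the mixed Hessian.

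\begin{theorem}\label{thm:local}
Let $\Omega$ be open and convex, and let $\bfp$ be any weight vector. Suppose that $\ell$ is $C^3$ and that $M(x_0,x_0)$ has rank at least two for some $x_0\in\Omega$. Then $\ell$ is $\bfp$-convexifying on $\Omega$ if and only if it is a projective variance kernel whose matrix $W$ has a positive eigenvalue.
\end{theorem}

\begin{example}[Gaussian kernel]
The map $T$ sends segments to segments, so for the kernel \eqref{eq:projective} the function $\sqrt{|\ell|}$ is additive along segments. This fails for $\ell(x,y)=1-e^{-\|x-y\|^2/h^2}$. Hence, for $d\ge2$, this kernel is not convexifying on any ball, for any bandwidth $h$ and any weights.
\end{example}

It remains to understand a single score. A decomposition on the line is \emph{ordered} if, of any two supports, one lies weakly to the left of the other. For populations this is the same as being convex in pairs. Put $r(\bfp)\doteq\min_kp_k/\max_kp_k$.

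\begin{theorem}\label{thm:line}
Let $\Omega$ be an interval and let $0<r\le1$. If $r<1$, assume that $\sqrt\ell$ is a metric. The following are equivalent:
\begin{enumerate}
\item $\ell$ is convexifying for the two weights $\big(\frac r{1+r},\frac1{1+r}\big)$;
\item $\ell$ is $\bfp$-convexifying for every $K$ and every $\bfp$ with $r(\bfp)\ge r$;
\item $\ell$ is positive off the diagonal, and for all $x<y<z$,
\begin{equation}\label{eq:three}
\ell(x,z)\ \ge\ \ell(x,y)+\ell(y,z)+(1-r)\sqrt{\ell(x,y)\,\ell(y,z)}.
\end{equation}
\end{enumerate}
\end{theorem}

To interpret \eqref{eq:three}, draw a triangle with side lengths given by $\sqrt\ell$. Its angle at the middle point $y$ must be at least $\arccos(-\frac{1-r}2)$. This angle grows from $90^\circ$ for equal weights to $120^\circ$ as the weights become unbalanced.

With $r=1$, the results above give a classification that assumes only continuity.

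\begin{corollary}
A kernel on $\R^d$ is convexifying for equal weights and every $K$ if and only if it is a variance loss with a positive eigenvalue, or has the form $\ell_1(v\cdot x,v\cdot y)$ with $v\ne0$, where $\ell_1$ is positive off the diagonal and satisfies \eqref{eq:three} with $r=1$.
\end{corollary}

\section{Preliminaries on potentials and stable pairs}\label{s:prelim}

Call a signed measure \emph{balanced} if it has compact support in $\Omega$ and total mass zero. For balanced $\xi$ and $\eta$, define
\[
\phi_\xi(x)\doteq-\tfrac12\int\ell(x,y)\,d\xi(y),\qquad
\langle\xi,\eta\rangle\doteq\int\phi_\xi\,d\eta,\qquad Q(\xi)\doteq\langle\xi,\xi\rangle .
\]
We call $\phi_\xi$ the \emph{potential} of $\xi$, and write $\calV$ for the vector space of potentials of finitely supported balanced measures. The bilinear form is symmetric but may be indefinite, and $Q(\delta_x-\delta_y)=\ell(x,y)$. Expanding $Q$ shows that, for any probability measure $\omega$ with compact support in $\Omega$,
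\begin{equation}\label{eq:identity}
F(\bfmu)=2\iint\ell\,d\pi\,d\omega-L(\omega)-2\sum_kp_kQ(\mu_k-\omega).
\end{equation}
So Problem~\ref{prob:fixed} amounts to maximizing $\sum_kp_kQ(\mu_k-\omega)$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\bfmu$ be optimal and let $i\ne j$. Then $(\mu_i,\mu_j)$ maximizes $Q(\mu_i-\mu_j)$ among pairs of probability measures with the same sum $p_i\mu_i+p_j\mu_j$. Moreover,
\[
\phi_{\mu_i-\mu_j}(x)\ge\phi_{\mu_i-\mu_j}(y)\qquad\text{for all }x\in\supp\mu_i,\ y\in\supp\mu_j.
\]
\end{lemma}

Definition~\ref{def:convex} concerns only global optima, which we cannot compute for an unknown kernel. We get around this by building instances whose optimum is known and survives perturbation. For the rest of this section, $\Omega$ is open and the groups are labeled so that $p_1=\min_kp_k$.

\begin{definition}[Stable pair]
A pair $(\sigma,\tau)$ of finitely supported probability measures, with potential $\phi\doteq\phi_{\sigma-\tau}$, is \emph{stable} if
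\begin{enumerate}
\item the only optimal decomposition of $p_1\sigma+(1-p_1)\tau$ is $(\sigma,\tau,\dots,\tau)$, up to relabeling groups of equal weight; and
\item the open interval $J\doteq(\max_{\supp\tau}\phi,\ \min_{\supp\sigma}\phi)$, called the \emph{gap}, is nonempty.
\end{enumerate}
\end{definition}

\begin{lemma}[Existence]\label{lem:exist}
If $\ell$ is $\bfp$-convexifying, every open ball in $\Omega$ supports measures $\sigma,\tau$ such that both $(\sigma,\tau)$ and $(\tau,\sigma)$ are stable.
\end{lemma}

\begin{lemma}[Persistence]\label{lem:persist}
Let $(\sigma,\tau)$ be stable and let $c\in J$. Let $\sigma_n\to\sigma$ and $\tau_n\to\tau$ be weakly convergent probability measures, supported in fixed compact sets $C_+\subset\{\phi>c\}$ and $C_-\subset\{\phi<c\}$, respectively. For large $n$:
\begin{enumerate}
\item every optimal decomposition of $p_1\sigma_n+(1-p_1)\tau_n$ has $\mu_1=\sigma_n$, up to relabeling;
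\item if $\sigma_n,\tau_n$ are finitely supported, and either $K=2$ or $\tau_n=\tau$, then $(\sigma_n,\tau_n)$ is stable and its gap contains a fixed neighborhood of $c$.
\end{enumerate}
\end{lemma}

Persistence lets us add a little mass anywhere off the level $c$ and read off where it goes. This turns convexity of optimal groups into a property of the potential.

\begin{lemma}[Probing]\label{lem:probe}
Let $\ell$ be $\bfp$-convexifying, let $(\sigma,\tau)$ be stable, and let $c\in J$. If $X\subset\{\phi>c\}$ and $Z\subset\{\phi<c\}$ are finite and nonempty, then $Z\cap\conv X=\emptyset$, and $Z$ is a union of $K-1$ sets whose convex hulls are disjoint from $X$.
\end{lemma}

Lemma~\ref{lem:probe} forces the level sets of $\phi$ within the gap to be flat, if $K=2$ or if they are smooth. By Lemma~\ref{lem:persist}, they stay flat when small multiples of suitable other potentials are added to $\phi$. Theorems~\ref{thm:global} and~\ref{thm:local} come from showing that few families of functions behave in this way.

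\section{Case study: League design with Elo scores}\label{s:elo}

Suppose that skills lie in $[a,b]\subset(0,\infty)$. On the chess scale, this is a spread of $400\log_{10}(b/a)$ rating points.

\begin{corollary}\label{cor:elo}
Let $0<r\le1$. The Elo loss is $\bfp$-convexifying on $[a,b]$ for all $\bfp$ with $r(\bfp)\ge r$ if and only if
\begin{equation}\label{eq:elo}
\frac{2\sqrt{ab}}{a+b}\ \ge\ \sqrt{3-r}-1 .
\end{equation}
\end{corollary}

The rounded thresholds are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
League sizes & Largest $b/a$ & Largest rating spread\\
\hline
Equal ($r=1$) & $21.27$ & $531$\\
Within a factor of two ($r=1/2$) & $9.74$ & $395$\\
Arbitrary ($r\to0$) & $5.27$ & $289$\\
\hline
\end{tabular}
\end{center}
For comparison, the Monge condition $\partial_x\partial_y\ell\le0$ holds only for $b/a\le2+\sqrt3$, or about $229$ points.

\citet{HRT} also let the designer choose the weights, with a penalty that reflects waiting times in small leagues.

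\begin{problem}[Decomposition with a weight loss]\label{prob:free}
Given $\pi$, $K$ and $\theta,\beta>0$, minimize $\sum_k\big(p_kL(\mu_k)+\theta p_k^{-\beta}\big)$ over weight vectors and decompositions.
\end{problem}

Although the penalty favors equal sizes, the relevant criterion is the one for arbitrary sizes.

\begin{proposition}\label{prop:free}
Let $\sqrt\ell$ be a metric on an interval and fix $\beta\ge1$. Every optimal solution of Problem~\ref{prob:free} is ordered, for all populations, all $K$ and all $\theta$, if and only if \eqref{eq:three} holds with $r=0$. For the Elo loss, this is \eqref{eq:elo} with $r=0$.
\end{proposition}

\section{Conclusion}\label{s:conclusion}

Convexity of optimal groups is exceptional among pairwise losses. With two or more relevant features, it singles out the variance loss, up to a projective change of coordinates. With a single score, many losses qualify, but fewer do as the group sizes become more unequal.

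Two cases are left open. For a fixed $K\ge3$, our converse needs the smoothness and rank assumptions of Theorem~\ref{thm:local}. For unequal weights on the line, we do not know the exact criterion when $\sqrt\ell$ is not a metric. Remark~\ref{rem:metric} shows that \eqref{eq:three} is then insufficient.

\newpage
\setcounter{section}{0}\setcounter{lemma}{0}\setcounter{equation}{0}\setcounter{remark}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\renewcommand{\theremark}{A.\arabic{remark}}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix: Omitted proofs}

\section{Proofs for Section~\ref{s:structure}}

These proofs use the lemmas of Section~\ref{s:prelim}, which are proved independently in Section~\ref{a:prelim}.

\subsection{Proof of Proposition~\ref{prop:sufficient}}

\begin{proof}
For $u\ne0$ and $c\in\R$, the affine function $u\cdot(x-x_0)-c\,w(x)$ is not identically zero, and on $\Omega$ it has the sign of $u\cdot T(x)-c$. In particular, $T$ has a nonsingular covariance matrix under any population.

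Let $\mu_i,\mu_j$ be two groups of an optimal decomposition, and put $m=\int T\,d(\mu_i-\mu_j)$. Then $Q(\mu_i-\mu_j)=m^\top Wm$, and $\phi_{\mu_i-\mu_j}=Wm\cdot T$ up to a constant. Let $\bar T$ and $\Sigma$ be the mean and covariance of $T$ under $\omega=(p_i\mu_i+p_j\mu_j)/(p_i+p_j)$. Choose $e$ with $e^\top We>0$, and put $g=(T-\bar T)^\top\Sigma^{-1}e$.

For small $\epsilon>0$, the pair $\big((1+\epsilon p_jg)\omega,\,(1-\epsilon p_ig)\omega\big)$ is admissible in Lemma~\ref{lem:exchange}, and its vector $m$ is a positive multiple of $e$. So the optimal pair has $m^\top Wm>0$, and hence $Wm\ne0$. By Lemma~\ref{lem:exchange} and the first paragraph, a hyperplane weakly separates $\supp\mu_i$ from $\supp\mu_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

In the next two lemmas, $K=2$ and $\ell$ is $\bfp$-convexifying on $\R^d$. A \emph{wall} is a hyperplane that equals $\{\phi=c\}$ for the potential $\phi$ of some stable pair and some $c$ in its gap.

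\begin{lemma}\label{lem:walls}
For each stable pair there is a unit vector $v$, called its \emph{normal}, such that every level set $\{\phi=c\}$ with $c\in J$ is a hyperplane or a closed slab orthogonal to $v$. The union of all walls is dense in $\R^d$.
\end{lemma}

\begin{proof}
Let $c\in J$. Two points of $\{\phi>c\}$ also lie in $\{\phi>c'\}$ for some $c'\in J$ with $c'>c$. By Lemma~\ref{lem:probe}, the segment between them lies in $\{\phi\ge c'\}$. Thus $\{\phi>c\}$ is convex. Since $K=2$, the same argument applies to $\{\phi<c\}$. Intersecting over nearby levels shows that $\{\phi\ge c\}$ and $\{\phi\le c\}$ are convex too.

A nonempty open convex set with nonempty convex complement is an open half-space, by the separation theorem. So the sets $\{\phi>c\}$ and $\{\phi<c\}$ are open half-spaces. Half-spaces that are nested or disjoint have parallel boundaries, which proves the first claim.

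At most countably many of these level sets are slabs, and each of them separates $\supp\sigma$ from $\supp\tau$. Hence every open ball meets a wall, by Lemma~\ref{lem:exist}.
\end{proof}

\begin{lemma}\label{lem:flat}
Every $\psi\in\calV$ is affine on every wall. If some $\psi\in\calV$ is nonconstant on some wall, then there are an open ball $B$ and pairwise nonparallel vectors $v_0,v_1,v_2$ such that every hyperplane that meets $B$ and is orthogonal to some $v_j$ is a wall.
\end{lemma}

\begin{proof}
Let $H=\{\phi=c\}$ be a wall of the stable pair $(\sigma,\tau)$. Every element of $\calV$ is a locally uniform limit of linear combinations of potentials $\psi=\phi_{\delta_y-\delta_{y'}}$ with $\phi(y)>c>\phi(y')$. It suffices to treat such a $\psi$, and we may assume that $\psi(x')\ne\psi(x'')$ for some $x',x''\in H$. Fix any $\bar x\in H$.

By Lemma~\ref{lem:persist}, the pair $\big((1-t)\sigma+t\delta_y,\,(1-t)\tau+t\delta_{y'}\big)$ is stable for all small $t\ge0$, and its gap contains a fixed neighborhood of $c$. Its potential is $\phi+t(\psi-\phi)$. Fix a small $t>0$ and put $f_j=\phi+jt(\psi-\phi)$ for $j=0,1,2$. Let $v_j$ be the corresponding normals. If $t$ is small enough, both $f_j(\bar x)$ and $f_j(x')$ lie in the $j$th gap. By Lemma~\ref{lem:walls}, near $\bar x$ we have $f_j(x)=g_j(v_j\cdot x)$ with $g_j$ continuous. Also,
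\begin{equation}\label{eq:ridge}
f_0-2f_1+f_2=0.
\end{equation}

For $j=1,2$ we have $f_j(x')\ne f_j(x'')$, so $v_j$ is not parallel to $v_0$. If $v_1$ and $v_2$ were parallel, then \eqref{eq:ridge} would make $f_0$ locally invariant along both $v_0^\perp$ and $v_1^\perp$. It would then be constant near $\bar x$, although $\{f_0=c\}=H$. So the three normals are pairwise nonparallel.

For $\{i,j,k\}=\{0,1,2\}$, choose $h\perp v_i$ and $h'\perp v_k$ with $v_j\cdot h=v_j\cdot h'=1$. Write $\Delta_hf(x)=f(x+h)-f(x)$. Applying $\Delta_{sh}\Delta_{sh'}$ to \eqref{eq:ridge} removes $f_i$ and $f_k$, and leaves
\[
g_j(u+2s)-2g_j(u+s)+g_j(u)=0
\]
for $u$ near $v_j\cdot\bar x$ and small $s$. By continuity, $g_j$ is affine there. Hence $f_0,f_1,f_2$, and therefore $\psi$, are affine on a ball $B$ around $\bar x$. As $\bar x\in H$ was arbitrary, $\psi$ is affine on $H$.

It follows that $f_1$ and $f_2$ are affine and nonconstant on $H$, so they are nonconstant on $B$. So is $f_0$. Thus the level set of $f_j$ through a point of $B$ is not a slab, and it is a wall.
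\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
First consider a kernel $\ell_1(v\cdot x,v\cdot y)$. Every decomposition of the image of $\pi$ under $x\mapsto v\cdot x$ lifts to a decomposition of $\pi$. So a decomposition of $\pi$ is optimal exactly when its image is optimal for $\ell_1$. If the image is ordered, the groups are separated by hyperplanes. Conversely, an optimal decomposition on $\R$ that is not ordered can be multiplied by the uniform measure on a cube in $v^\perp$, and the result is optimal but not convex in pairs. Thus this kernel is $\bfp$-convexifying exactly when $\ell_1$ is. With Proposition~\ref{prop:sufficient}, this proves sufficiency.

Now let $\ell$ be $\bfp$-convexifying.

\smallskip\noindent\textbf{Case 1: every $\psi\in\calV$ is constant on every wall.}
If a wall $H'$ meets the wall $H=\{\phi=c\}$, then $\phi=c$ on $H'$, so $H'=H$. Hence all walls have a common normal $v$. Their union is dense, so every $\psi\in\calV$ is a function of $v\cdot x$.

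If $v\cdot x=v\cdot x'$, it follows that $\ell(x,y)-\ell(x',y)$ does not depend on $y$. Its values at $y=x$ and $y=x'$ are opposite, so it is zero. By symmetry, $\ell(x,y)=\ell_1(v\cdot x,v\cdot y)$, and (ii) holds.

\smallskip\noindent\textbf{Case 2: some potential in $\calV$ is nonconstant on some wall.}
Take $B$ and $v_0,v_1,v_2$ from Lemma~\ref{lem:flat}, and let $\psi\in\calV$ be arbitrary. On $B$, it is affine along each $v_j^\perp$, and so are its mollifications on smaller balls. A quadratic form that vanishes on three distinct hyperplanes is zero. So the mollifications have zero Hessian, and $\psi$ agrees on $B$ with an affine function $\psi_0$.

The difference $\psi-\psi_0$ is affine on every wall. It therefore vanishes on every wall that meets $B$, and so on the two nonparallel open slabs $B+v_0^\perp$ and $B+v_1^\perp$. Every hyperplane meets one of these slabs in a nonempty relatively open set. Hence $\psi=\psi_0$ on every wall, and by density on $\R^d$.

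Consequently, the symmetric function $G(x,y)=\langle\delta_x-\delta_0,\delta_y-\delta_0\rangle$ is linear in $x$. So $G(x,y)=x^\top Wy$ with $W$ symmetric, and
\[
\ell(x,y)=G(x,x)+G(y,y)-2G(x,y)=(x-y)^\top W(x-y).
\]
A stable pair has $Q(\sigma-\tau)=\int\phi\,d(\sigma-\tau)>0$, so $W$ has a positive eigenvalue.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

In the next two lemmas, $K$ is arbitrary, and $\ell$ is $C^3$ and $\bfp$-convexifying on the open convex set $\Omega$.

\begin{lemma}\label{lem:curvature}
Let $\phi$ be the potential of a stable pair. If $\phi(x)\in J$ and $\nabla\phi(x)\ne0$, then the quadratic form $\nabla^2\phi(x)$ vanishes on $\nabla\phi(x)^\perp$.
\end{lemma}

\begin{proof}
Suppose that $h\perp\nabla\phi(x)$ and $\kappa\doteq\frac12h^\top\nabla^2\phi(x)h\ne0$. Choose $e$ with $\nabla\phi(x)\cdot e=1$. For fixed $(s,u)\in\R^2$,
\[
\phi(x+\epsilon sh+\epsilon^2\kappa ue)=\phi(x)+\epsilon^2\kappa(u+s^2)+o(\epsilon^2).
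\]
At the $K$ points $(s,u)=(i,\frac18-i^2)$, $i=1,\dots,K$, we have $u+s^2=\frac18$. At their pairwise midpoints, $u+s^2=\frac18-\frac14(i-j)^2<0$. For small $\epsilon$, this gives $K$ points strictly on one side of the level $\phi(x)$, with all their midpoints strictly on the other side.

If $\kappa>0$, this contradicts the first conclusion of Lemma~\ref{lem:probe}. If $\kappa<0$, it contradicts the second, because one of the $K-1$ sets must contain two of the points.
\end{proof}

\begin{lemma}\label{lem:projective}
Let $B\subseteq\Omega$ be an open ball such that $M$ has rank at least two on $B\times B$. There is an affine function $w$, positive on $B$, such that $w\psi$ is affine on $B$ for all $\psi\in\calV$. It is unique up to a constant factor.
\end{lemma}

\begin{proof}
By the rank assumption, the gradients of the functions in $\calV$ span at least two dimensions at each point of $B$.

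\smallskip\noindent\textbf{Step 1.} We show that there is a $C^1$ vector field $a$ on $B$ with
\begin{equation}\label{eq:hessian}
\nabla^2\psi=a\,\nabla\psi^\top+\nabla\psi\,a^\top\qquad\text{for all }\psi\in\calV.
\end{equation}
Take any open ball $B'\subseteq B$, and take $\sigma,\tau$ in $B'$ from Lemma~\ref{lem:exist}. The open set $\{x\in B':\phi(x)\in J,\ \nabla\phi(x)\ne0\}$ is nonempty, and its image under $\phi$ is open. We can therefore choose $x$ in this set so that, with $c=\phi(x)$, the level set $\{\phi=c\}$ has empty interior. All derivatives below are taken at $x$.

By Lemma~\ref{lem:curvature}, there is a vector $a$ such that the linear map
\[
R\psi\doteq\nabla^2\psi-a\,\nabla\psi^\top-\nabla\psi\,a^\top
\]
satisfies $R\phi=0$. Let $\mathcal A$ be the convex set of potentials $\phi_{\eta-\sigma}$, where $\eta$ is a finitely supported probability measure on $\{\phi>c\}$. For $\psi=\phi_{\eta-\sigma}\in\mathcal A$ and small $t>0$, Lemma~\ref{lem:persist} shows that $\big((1-t)\sigma+t\eta,\tau\big)$ is stable, and Lemma~\ref{lem:curvature} applies at $x$ to its potential $\phi+t\psi$. So the quadratic form $tR\psi=R(\phi+t\psi)$ vanishes on $(\nabla\phi+t\nabla\psi)^\perp$. If $\nabla\psi\notin\R\nabla\phi$, these hyperplanes are distinct for distinct $t$, and hence $R\psi=0$.

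Some element of $\mathcal A$ has gradient outside $\R\nabla\phi$, because $y\mapsto\nabla\phi_{\delta_y-\sigma}(x)$ has derivative $-\frac12M(x,y)$ on the nonempty open set $B\cap\{\phi>c\}$. Averaging with that element shows that $R=0$ on all of $\mathcal A$.

The same argument for $(\tau,\sigma)$ gives $R\phi_{\delta_y-\tau}=0$ when $\phi(y)<c$. Since $R\phi=0$, we obtain $R\phi_{\delta_y-\sigma}=0$ whenever $\phi(y)\ne c$, and by continuity for all $y\in\Omega$. Hence $R=0$ on $\calV$.

Thus \eqref{eq:hessian} is solvable on a dense subset of $B$. For $g\ne0$, the linear map $a\mapsto ag^\top+ga^\top$ is injective. Near any point, $a$ is therefore a smooth function of the gradient and Hessian of one fixed potential with nonzero gradient. So $a$ extends to a unique $C^1$ field, and \eqref{eq:hessian} holds throughout $B$.

\smallskip\noindent\textbf{Step 2.} Put $b_{ik}=\partial_ka_i-a_ia_k$. Differentiating \eqref{eq:hessian} and substituting it back gives
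\[
\partial_{ijk}\psi=b_{ik}\,\partial_j\psi+b_{jk}\,\partial_i\psi+2(a_ia_j\,\partial_k\psi+a_ia_k\,\partial_j\psi+a_ja_k\,\partial_i\psi).
\]
So, at a fixed point and for $g=\nabla\psi\ne0$, the trilinear form
\[
S(u,u',u'')=b(u,u'')\,g\cdot u'+b(u',u'')\,g\cdot u
\]
is symmetric. Let $u,u'\perp g$ and $g\cdot e=1$. The identities $S(u,e,u')=S(u,u',e)$ and $S(u,e,e)=S(e,e,u)$ read
\[
b(u,u')=0,\qquad b(u,e)=2b(e,u).
\]
There are three pairwise nonparallel choices of $g$. By the first identity, the quadratic form of $b$ vanishes on three hyperplanes, so $b$ is antisymmetric. The second then gives $b(u,e)=0$, and hence $b=0$.

In particular, the Jacobian of $a$ is symmetric, so $a=-\nabla\log w$ for a positive function $w$ on $B$. Now $b=0$ says that $\nabla^2w=0$, and \eqref{eq:hessian} says that $\nabla^2(w\psi)=0$. Conversely, any $w$ as in the statement gives a solution $-\nabla\log w$ of \eqref{eq:hessian}, which proves uniqueness.
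\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Sufficiency is Proposition~\ref{prop:sufficient}. For necessity, apply Lemma~\ref{lem:projective} around $x_0$ and normalize $w(x_0)=1$. Near $x_0$,
\begin{equation}\label{eq:linear}
w(x)\big(\psi(x)-\psi(x_0)\big)=\nabla\psi(x_0)\cdot(x-x_0)\qquad\text{for all }\psi\in\calV.
\end{equation}
Let $O$ be the interior of the set of points of $\Omega$ at which $w>0$ and \eqref{eq:linear} holds. Applying \eqref{eq:linear} in each variable gives
\[
\langle\delta_x-\delta_{x_0},\delta_y-\delta_{x_0}\rangle=T(x)^\top WT(y)\quad\text{on }O\times O,\qquad W=-\tfrac12M(x_0,x_0).
\]
So \eqref{eq:projective} holds on $O\times O$. We show that $O$ is closed in $\Omega$.

Let $x_*\in\Omega$ be a limit of points of $O$. Differentiating \eqref{eq:linear} and passing to the limit gives
\[
w(x_*)\nabla\psi(x_*)+\big(\psi(x_*)-\psi(x_0)\big)\nabla w=\nabla\psi(x_0).
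\]
If $w(x_*)=0$, then every $\nabla\psi(x_0)$ is a multiple of $\nabla w$, contrary to the rank assumption. So $w(x_*)>0$, and $DT(x_*)$ is invertible, with determinant $w(x_*)^{-d-1}$. By continuity, $M(x_*,x_*)=-2\,DT(x_*)^\top W\,DT(x_*)$ has rank at least two.

Lemma~\ref{lem:projective} therefore applies on a ball $B_*$ around $x_*$. By uniqueness on a smaller ball inside $B_*\cap O$, the resulting affine function is a positive multiple of $w$. Both sides of \eqref{eq:linear} are then affine on $B_*$ and agree on an open subset, so $x_*\in O$.

Since $\Omega$ is connected, $O=\Omega$. As before, a stable pair has $Q(\sigma-\tau)>0$, so $W$ has a positive eigenvalue.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:line}}

The following observation lets us use finitely supported counterexamples.

\begin{lemma}\label{lem:smooth}
Let $\pi_0$ be finitely supported in an interval. In Problem~\ref{prob:fixed} or~\ref{prob:free}, suppose that some decomposition of $\pi_0$ has a smaller objective than the infimum over ordered decompositions. Then some population has no ordered optimal decomposition.
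\end{lemma}

\begin{proof}
Spread the atoms uniformly over disjoint intervals of length $\delta$ in $\Omega$ that contain them. Collapsing these intervals maps the decompositions of this population onto those of $\pi_0$. It preserves the weights and sends ordered decompositions to ordered ones. By uniform continuity, it changes the objective by an amount that tends to zero with $\delta$, uniformly over decompositions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Clearly (ii) implies (i).

\smallskip\noindent\textbf{(iii) implies (ii).}
Let $\mu,\nu$ be two groups of an optimal decomposition of a population, with weights $p\le q$. Put $\rho=p/q\ge r$. Choose a median $z$ of $\mu+\nu$, and use subscripts $-$ and $+$ for restrictions to the left and right of $z$. Then $\mu_-$ and $\nu_+$ have the same mass $\lambda$, while $\nu_-$ and $\mu_+$ have mass $1-\lambda$. If $\lambda\in\{0,1\}$, the pair is ordered. Suppose instead that $0<\lambda<1$.

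Put $\xi=\mu_--\nu_+$ and $\eta=\nu_--\mu_+$, so that $\mu-\nu=\xi-\eta$. Because $\rho\le1$, both $(\mu+\eta,\nu-\rho\eta)$ and $(\mu-\xi,\nu+\rho\xi)$ are pairs of probability measures, and both preserve $p\mu+q\nu$. Their differences are $\xi+\rho\eta$ and $-(\rho\xi+\eta)$. We have
\[
Q(\xi+\rho\eta)-Q(\xi-\eta)=(1+\rho)\big[2\langle\xi,\eta\rangle-(1-\rho)Q(\eta)\big],
\]
and likewise with $\xi$ and $\eta$ interchanged. Lemma~\ref{lem:exchange} therefore gives
\begin{equation}\label{eq:upper}
2\langle\xi,\eta\rangle\le(1-\rho)\min\{Q(\xi),Q(\eta)\}.
\end{equation}

For $x\ne z$, let $e_x=\operatorname{sgn}(z-x)(\delta_x-\delta_z)$ and $n_x=\sqrt{\ell(x,z)}>0$. Then
\[
\xi=\int e_x\,d(\mu_-+\nu_+)(x),\qquad\eta=\int e_y\,d(\nu_-+\mu_+)(y).
\]
If $x$ and $y$ are on opposite sides of $z$, then \eqref{eq:three} gives
\[
2\langle e_x,e_y\rangle=\ell(x,y)-n_x^2-n_y^2\ge(1-r)n_xn_y.
\]
If they are on the same side, say with $y$ at least as close to $z$, put $u=\sqrt{\ell(x,y)}$. Then \eqref{eq:three} gives
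\[
2\langle e_x,e_y\rangle=n_x^2+n_y^2-u^2\ge2n_y^2+(1-r)un_y>(1-r)n_y(n_y+u)\ge(1-r)n_xn_y.
\]
The last step is the triangle inequality if $r<1$, and is trivial if $r=1$.

Let $N_1=\int n_x\,d(\mu_-+\nu_+)$ and $N_2=\int n_y\,d(\nu_-+\mu_+)$. Pairs on the same side have positive mass, so
\[
2\langle\xi,\eta\rangle>(1-r)N_1N_2.
\]
If $r=1$, then $\rho=1$ and this contradicts \eqref{eq:upper}. If $r<1$, the triangle inequality also gives $\langle e_x,e_y\rangle\le n_xn_y$. Hence $Q(\xi)\le N_1^2$ and $Q(\eta)\le N_2^2$, so the right side of \eqref{eq:upper} is at most $(1-r)N_1N_2$. This is again a contradiction.

\smallskip\noindent\textbf{(i) implies (iii) when $r=1$.}
We apply Lemma~\ref{lem:smooth} twice. If $\ell(x,y)<0$, then $\mu_1=\mu_2=\frac12(\delta_x+\delta_y)$ beats the ordered decomposition of this measure. So $\ell\ge0$. Next, for $x<y<z$, the ordered decomposition of $\frac14\delta_x+\frac12\delta_y+\frac14\delta_z$ costs $\frac14(\ell(x,y)+\ell(y,z))$, while grouping $x$ with $z$ costs $\frac14\ell(x,z)$. This comparison, taken from Example 3 of \citet{HRT}, gives \eqref{eq:three}.

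Finally, if $\ell(x,y)=0$ with $x<y$, these two facts force $\ell=0$ on $[x,y]^2$. Every decomposition of a population on $[x,y]$ is then optimal, contrary to (i).

\smallskip\noindent\textbf{(i) implies (iii) when $r<1$.}
Positivity holds by assumption. For $x<y<z$, define
\begin{equation}\label{eq:gamma}
\Gamma\doteq\frac{\ell(x,z)-\ell(x,y)-\ell(y,z)}{\sqrt{\ell(x,y)\,\ell(y,z)}},\qquad
\zeta_1\doteq\frac{\delta_x-\delta_y}{\sqrt{\ell(x,y)}},\qquad
\zeta_2\doteq\frac{\delta_z-\delta_y}{\sqrt{\ell(y,z)}}.
\end{equation}
Then $Q(\zeta_1)=Q(\zeta_2)=1$ and $Q(\zeta_1+\zeta_2)=2-\Gamma$. Let the weights be $p$ and $q=p/r$. Take $\pi_0=\delta_y+\epsilon(\zeta_1+\zeta_2)$, with $\epsilon>0$ so small that the two outer atoms have total mass less than $p$.

Use \eqref{eq:identity} with $\omega=\delta_y$. Both ordered decompositions have $\sum_kp_kQ(\mu_k-\delta_y)=\epsilon^2(1+r)/p$. Placing both outer atoms in the smaller group gives $\epsilon^2(2-\Gamma)/p$. By Lemma~\ref{lem:smooth}, $\Gamma\ge1-r$, which is \eqref{eq:three}.
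\end{proof}

\begin{remark}\label{rem:metric}
The metric assumption cannot be dropped. For $N\ge17$, the kernel $|x-y|^N$ satisfies \eqref{eq:three} for every $r$. Take $\bfp=(\frac14,\frac34)$, $\epsilon=2^{-N}$ and
\[
\pi_0=\epsilon(\delta_{-4}+\delta_4)+\tfrac38(\delta_{-1}+\delta_1)+(\tfrac14-2\epsilon)\delta_0.
\]
Forming the small group from the atoms at $0$ and $\pm4$ costs at most $13\cdot2^N$. In an ordered decomposition, the large group contains an outer atom and mass at least $\frac18$ at distance $5$ from it. This costs at least $\frac13(5/2)^N>13\cdot2^N$.
\end{remark}

\section{Proofs for Section~\ref{s:prelim}}\label{a:prelim}

\subsection{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
In \eqref{eq:identity}, take $\omega=(p_i\mu_i+p_j\mu_j)/(p_i+p_j)$. Groups $i$ and $j$ then contribute $\frac{p_ip_j}{p_i+p_j}Q(\mu_i-\mu_j)$ to the sum, which proves the first claim.

Suppose that the inequality fails at $x$ and $y$. Let $\omega_x$ and $\omega_y$ be the normalized restrictions of $\mu_i$ and $\mu_j$ to small balls around these points. For small $s>0$, add $s(\omega_y-\omega_x)/p_i$ to $\mu_i$ and subtract $s(\omega_y-\omega_x)/p_j$ from $\mu_j$. This is feasible, and the derivative of $Q$ at $s=0$ is
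\[
2\big(p_i^{-1}+p_j^{-1}\big)\int\phi_{\mu_i-\mu_j}\,d(\omega_y-\omega_x)>0,
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}

\begin{proof}
Let $\pi$ be uniform on a smaller closed ball. The decomposition $(\pi,\dots,\pi)$ is not convex in pairs, so it is not optimal. By \eqref{eq:identity} with $\omega=\pi$, some balanced measure in the ball has $Q>0$. By approximation, some finitely supported one does. Let $E$ be a subset of the ball of smallest cardinality that supports such a measure.

Choose probability measures $\sigma,\tau$ on $E$ that maximize $Q(\sigma-\tau)$, and put $\xi=\sigma-\tau$. By first-order optimality, $\sigma$ is supported where $\phi_\xi$ is largest on $E$, and $\tau$ where it is smallest. These two values differ by $\int\phi_\xi\,d\xi=Q(\xi)>0$. So the gap is nonempty, and $E_+=\supp\sigma$ is disjoint from $\supp\tau$. By minimality, the two supports cover $E$. Hence $\langle\xi,\zeta\rangle=Q(\xi)\,\zeta(E_+)$ for every balanced $\zeta$ on $E$.

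If such a $\zeta\ne0$ has $\langle\xi,\zeta\rangle=0$, then $Q(\zeta)<0$. Otherwise $Q(\xi+s\zeta)>0$ for all real $s$, and some $s$ would remove a point from the support. Decomposing an arbitrary balanced $\zeta$ on $E$ along $\xi$ now gives
\[
Q(\zeta)\le Q(\xi)\,\zeta(E_+)^2,\qquad\text{with equality exactly when }\zeta\in\R\xi.
\]
For any decomposition of $\pi_0=p_1\sigma+(1-p_1)\tau$, we have $\sum_kp_k\mu_k(E_+)=p_1$. Therefore
\[
\sum_kp_kQ(\mu_k-\pi_0)\le Q(\xi)\sum_kp_k\big(\mu_k(E_+)-p_1\big)^2\le Q(\xi)\,p_1(1-p_1).
\]
Equality holds throughout exactly when $\mu_k-\pi_0\in\R\xi$ and $\mu_k(E_+)\in\{0,1\}$ for all $k$, that is, when each $\mu_k$ is $\sigma$ or $\tau$. The groups equal to $\sigma$ then have total weight $p_1=\min_kp_k$, so there is exactly one of them. Thus $(\sigma,\tau)$ is stable. The same argument applies to $(\tau,\sigma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:persist}}

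\begin{proof}
\textbf{(i)} Suppose that optimal decompositions $\bfmu^n$ violate the claim along a subsequence. Pass to a weak limit. Since $F(\bfmu^n)\le F(\sigma_n,\tau_n,\dots,\tau_n)$, the limit is an optimal decomposition of $p_1\sigma+(1-p_1)\tau$. After relabeling, it is $(\sigma,\tau,\dots,\tau)$. So, for every $k\ge2$, the potentials $\phi_{\mu_1^n-\mu_k^n}$ converge to $\phi$ uniformly on $C_+\cup C_-$. For large $n$, they exceed $c$ on $C_+$ and are below $c$ on $C_-$.

The restriction of $\mu_1^n$ to $C_+$ is at most $\sigma_n$. Since $\mu_1^n\ne\sigma_n$, it follows that $\mu_1^n(C_-)>0$, and then $\mu_k^n(C_+)>0$ for some $k\ge2$. This contradicts Lemma~\ref{lem:exchange}.

\textbf{(ii)} The claim about the gap follows from uniform convergence of $\phi_{\sigma_n-\tau_n}$ on $C_+\cup C_-$. If $K=2$, then (i) determines the optimal decomposition. Suppose instead that $\tau_n=\tau$. By (i), the remaining groups of an optimal decomposition split $(1-p_1)\tau$ optimally. Together with $\sigma$, they therefore form an optimal decomposition of $p_1\sigma+(1-p_1)\tau$. By stability, they all equal $\tau$.
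\end{proof}

\subsection{Proof of Lemma~\ref{lem:probe}}

\begin{proof}
Let $\omega_X$ and $\omega_Z$ be uniform on $X$ and $Z$. Obtain $\sigma_n$ and $\tau_n$ by convolving $(1-\frac1n)\sigma+\frac1n\omega_X$ and $(1-\frac1n)\tau+\frac1n\omega_Z$ with the uniform measure on the open ball $B_n$ of radius $1/n$ around the origin. For large $n$, the measure $p_1\sigma_n+(1-p_1)\tau_n$ is a population. By Lemma~\ref{lem:persist}, it has an optimal decomposition with $\mu_1=\sigma_n$, and this decomposition is convex in pairs.

For $k\ge2$, put $Z_k=\{z\in Z:\mu_k(z+B_n)>0\}$. These $K-1$ sets cover $Z$. If $z\in Z_k\cap\conv X$, then $z+B_n\subseteq\interior\conv\supp\mu_1$, contrary to convexity in pairs.

If $x\in X\cap\conv Z_k$, then $\conv\supp\mu_k$ meets the open ball $x+B_n$. This convex set has nonempty interior, because $\mu_k$ is absolutely continuous. So its interior also meets $x+B_n$, and has positive $\mu_1$-measure. This again contradicts convexity in pairs.
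\end{proof}

\section{Proofs for Section~\ref{s:elo}}

\subsection{Proof of Corollary~\ref{cor:elo}}

\begin{proof}
We have $2\sqrt{\ell(x,y)}=\tanh\big(\frac12|\log x-\log y|\big)$. This is a metric, since $\tanh$ is increasing and subadditive on $[0,\infty)$. By Theorem~\ref{thm:line}, we need the minimum of $\Gamma$ in \eqref{eq:gamma} over triples in $[a,b]$.

Let $t_1,t_2,t$ be the values of $2\sqrt\ell$ at $(x,y)$, $(y,z)$ and $(x,z)$, and put $m=t_1t_2$. The addition formula gives $t=(t_1+t_2)/(1+m)$, so
\[
\Gamma=\frac{t^2-t_1^2-t_2^2}{m}=2-t^2(2+m).
\]
Moreover $t\ge2\sqrt m/(1+m)$, with equality when $t_1=t_2$, and the right side increases with $m\in(0,1)$. So both $t$ and $m$ are largest at the triple $(a,\sqrt{ab},b)$. There $m=\big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\big)^2$, and
\[
\Gamma=\frac4{(1+m)^2}-2=\Big(1+\frac{2\sqrt{ab}}{a+b}\Big)^2-2 .
\]
This is at least $1-r$ exactly when \eqref{eq:elo} holds. The computation is also valid for $r=0$.
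\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}

\begin{proof}
The penalty keeps the weights away from zero, so optimal solutions exist. Each of them solves Problem~\ref{prob:fixed} for its own weights. Sufficiency thus follows from Theorem~\ref{thm:line}.

Conversely, suppose that $\Gamma<1$ for some triple in \eqref{eq:gamma}. Take $K=2$ and $0<p_0<\min\{\frac12,\frac{1-\Gamma}{10}\}$. Let $\pi_0=\delta_y+\epsilon(\zeta_1+\zeta_2)$, where the outer atoms have total mass less than $p_0$, and set $\theta=2\epsilon^2p_0^{\beta-1}/\beta$. By \eqref{eq:identity}, Problem~\ref{prob:free} amounts to maximizing
\[
G=\epsilon^{-2}\sum_kp_kQ(\mu_k-\delta_y)-\frac{p_0^{\beta-1}}{\beta}\sum_kp_k^{-\beta}.
\]
A group of weight $p$ that holds fractions $s_1,s_2\in[0,1]$ of the outer atoms contributes $Q(s_1\zeta_1+s_2\zeta_2)/p$ to the first term. By the triangle inequality, this is at most $4/p$.

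In an ordered decomposition, the smaller group has weight $p\le\frac12$ and meets at most one outer atom, while the larger group contributes at most $8$. Hence
\[
G\le\frac1p-\frac{p_0^{\beta-1}}{\beta}p^{-\beta}+8\le\frac{1-1/\beta}{p_0}+8,
\]
because the middle expression is concave in $1/p$ and stationary at $p=p_0$. On the other hand, placing both outer atoms in a group of weight $p_0$ gives
\[
G\ge\frac{2-\Gamma-1/\beta}{p_0}-2 .
\]
The second bound exceeds the first by $(1-\Gamma)/p_0-10>0$, and Lemma~\ref{lem:smooth} applies.
\end{proof}

\end{document}
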